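# Pairwise right-of-way rules for robots with arbitrary headings: a three-robot deadlock or a polynomial delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A right-of-way rule decides which of two robots goes first from the data of these two robots alone. It therefore needs neither an intersection controller nor an agreement within a larger group. We study such rules for identical unit discs that cross an open area of diameter $D$ along straight lines, at speed at most one, with any entry point and any heading in a quadrant.

We prove that every rule either deadlocks three robots, or delays one of two robots that are alone in the area by more than $D^\alpha-2$. Here $\alpha>0$ is a small absolute constant. The rule may use absolute positions and a common clock, and no symmetry, continuity or measurability is assumed. By contrast, a planner that sees three robots together can always serve them with delay at most $12$.

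Two further results locate the obstruction. If the rule has no clock, three headings already force a delay linear in $D$. With a clock, a fixed finite set of headings and a bounded number of robots, a delay independent of $D$ is achievable. The main proof is an induction on scales, which shows that priorities acyclic at the scale of one robot remain almost acyclic at polynomially larger scales.

**Keywords:** mobile robots, priority graph, distributed priority assignment, right of way, deadlock, impossibility theorem

## 1 Introduction

### 1.1 Motivation

Gregoire [7] separates the coordination of robots on fixed paths into two tasks: choosing a priority graph and respecting it. The second task can be decentralized. The first is given to a central controller. The thesis lists its distribution as an open direction and expects it to require consensus.

Road, maritime and air traffic suggest a cheaper solution. A rule is published in advance, and any two vehicles that meet apply it to their own positions, headings and arrival times. The usual rules can produce circular waits. Robots, however, have precise maps and synchronized clocks, and could follow a rule of any complexity. Can such a rule avoid deadlocks without making a robot wait for another one that is far away?

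### 1.2 Rule or queue?

**Queues.** Priorities drawn from a single linear order never cause a deadlock [7]. This is the principle of prioritized planning [6]. The local precedence rules of [2] are also shown to be globally acyclic. The drawback of a queue is that a robot may have to yield at a crossing that its predecessor will reach much later.

**First come, first served at each crossing.** Priority cycles can be feasible, although a cycle of three robots whose paths have a common point is not [7, 8]. The recent preprint [11] orders robots by their free-flow arrival times at each conflict point, and obtains executable cyclic priorities. Its results are restricted to point conflicts, because first-come orders can become inexecutable on zones of positive length.

**Reservations and timetables.** Reservation systems [5] compare each request with all accepted requests, so they are not pairwise. Periodic patterns for crossing flows [3, 10] dispense with this comparison, but they are designed for a fixed set of routes.

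To our knowledge, no previous result bounds the performance of all pairwise rules. The question resembles that of Arrow [1], since the outcome for a pair must not depend on third parties while the outcomes must fit together transitively. Here, however, transitivity is required only of robots that pass through the same place.

### 1.3 Contributions

The main result, Theorem 1, is that a pairwise rule which never deadlocks three robots has a worst-case delay polynomial in the diameter of the area. It holds for identical robots with perfect information, no inertia and no oncoming traffic, provided all straight paths with headings in a quadrant are allowed. Agreement among three robots is thus polynomially more powerful than any convention between two.

Section 2 defines rules and reduces Theorem 1 to a statement about tournaments on lines. Section 3 treats rules without a clock and rules for finitely many headings. Section 4 proves the statement about tournaments, using four lemmas proved in the appendix.

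## 2 Right-of-way rules

**Sketch of the section.** We define the model, give two elementary rules, and state the main theorem.

### 2.1 Definitions and first properties

The area $\mathcal A$ is the open disc of diameter $D$ centered at the origin. Robots are open discs of radius $1$. A *request* $i$ consists of an offset $\tau_i\in\mathbb R$ and an oriented line $\gamma_i$ meeting $\mathcal A$, whose unit heading $u_i$ has non-negative coordinates. Its *nominal time* at $p\in\gamma_i$ is
$$t_i(p)=\tau_i+\langle u_i,p\rangle .$$
Two requests $i,j$ *conflict* if there are points $p\in\gamma_i\cap\mathcal A$ and $p'\in\gamma_j\cap\mathcal A$ with $|p-p'|<2$.

In a *motion*, each robot crosses $\mathcal A$ along its line with speed in $[0,1]$. The motion *respects* the priority $i\succ j$ if, for all such $p,p'$, robot $i$ has left $p$ before robot $j$ reaches $p'$. This is avoidance of the completed obstacle region of [7], truncated to $\mathcal A$. A priority graph is *feasible* if some motion respects all its edges.

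A motion has *delay at most* $\Delta$ if each robot $i$ occupies each $p\in\gamma_i\cap\mathcal A$ only during $[t_i(p),t_i(p)+\Delta]$. Lost time cannot be recovered, so this means that no robot enters early or leaves more than $\Delta$ late.

**Definition 1 (Rule).** A rule chooses either $i\succ j$ or $j\succ i$ for every pair of distinct conflicting requests. It *deadlocks* a finite set of requests if the induced priority graph is not feasible. It has *delay at most* $\Delta$ if every conflicting pair, taken alone, has a motion of delay at most $\Delta$ that respects its priority.

**Property 1 (Local acyclicity).** *If the lines of three requests contain points of $\mathcal A$ at pairwise distances less than $2$, then cyclic priorities on these requests are not feasible.*

Indeed, each robot would have to reach its point strictly before the next robot of the cycle reaches its own.

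**Property 2 (Forced priorities).** *Suppose a rule has delay at most $\Delta$. If $p\in\gamma_i\cap\gamma_j\cap\mathcal A$ and $t_j(p)>t_i(p)+\Delta$, then $i\succ j$.*

Otherwise $i$ would reach $p$ after time $t_j(p)$.

For two headings $u,u'$, put $v=(u+u')/(1+\langle u,u'\rangle)$. Then $\langle v,u\rangle=\langle v,u'\rangle=1$ and $|v|\le\sqrt2$. For a request $i$ with either heading, the *phase* $\psi_i=t_i(p)-\langle v,p\rangle$ does not depend on $p\in\gamma_i$. Postponing the request increases its phase by the same amount. Since $t_j(p')-t_i(p)=\psi_j-\psi_i+\langle v,p'-p\rangle$, we obtain:

**Property 3 (Separated phases).** *If $\psi_j-\psi_i\ge3$, the nominal motions respect $i\succ j$.*

**Example 1 (First come, first served).** Give priority to the smaller phase. This rule has delay at most $3$.

**Example 2 (Queue).** Order all requests by nominal entry time, breaking ties by a fixed linear order. This rule never deadlocks, and it has delay at most $D$.

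**Example 3 (A planner).** Given three requests, postpone them one after another so that the phases of each pair differ by at least $3$. Each earlier request excludes an open interval of length $6$. Hence any three robots can be served with delay at most $12$.

### 2.2 The impossibility theorem

**Theorem 1 (Deadlock or delay).** *There is an absolute constant $A$ with the following property. If $\Delta\ge0$ and $D\ge(\Delta+2)^A$, there is a set $\mathcal R$ of at most $(\Delta+2)^A$ requests such that every rule of delay at most $\Delta$ deadlocks three requests of $\mathcal R$.*

*In particular, a rule of delay at most $\Delta$ that deadlocks no three requests satisfies $\Delta>D^{1/A}-2$.*

The set $\mathcal R$ does not depend on the rule. Consequently, if a rule of delay at most $\Delta$ is drawn at random, some fixed triple deadlocks with probability at least $(\Delta+2)^{-3A}$. Identifiers do not help either, since we may fix one for each request. Acceleration bounds only remove motions, so the theorem also holds under such bounds.

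We deduce Theorem 1 from a combinatorial statement. Given a finite set $\mathcal B$ of slopes, a *lane* is a line $x=c+by$ with $c\in\mathbb Z$ and $b\in\mathcal B$. Its *abscissa at height* $y$ is $c+by$. The *window* of width $w$ at $p=(x,y)$ is the set of lanes whose abscissa at height $y$ lies in $[x-w/2,x+w/2)$.

**Theorem 2 (Long chains).** *There is an absolute constant $A_0$ such that, for every integer $m\ge2$, there are an integer $R\in[m,m^{A_0}]$ and a set $\mathcal B\subset[0,1)$ of at most $R$ slopes with the following property.*

*Let $\succ$ be a tournament on the lanes that is transitive on every window of width $1$ at a point $p$ with $|p|\le R$. Then there are a point $(x_0,y_0)$ of norm at most $R$ and lanes*
$$i_0\succ i_1\succ\dots\succ i_m$$
*such that the abscissa of $i_j$ at height $y_0$ lies in $[x_0+j,x_0+j+1)$.*

Only consecutive lanes of the chain are compared. The chain acts as a barrier: a crossing robot that goes before its first lane must go before all of them.

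*Proof of Theorem 1.* Apply Theorem 2 with $m=2\lceil\Delta\rceil+10$. The set $\mathcal R$ contains two kinds of requests:

- for each lane with $|c|\le4R$, the upward line $x=c+by/R$, with nominal time $0$ at height $0$;
- for all integers $|k|\le R^2$ and $|\tau|\le4R^2$, the eastbound line $y=k$ with offset $\tau$.

For $A$ large enough, $|\mathcal R|\le(\Delta+2)^A$ and $\mathcal A$ contains $[-5R,5R]\times[-R^2,R^2]$.

Suppose that a rule of delay at most $\Delta$ deadlocks no triple of $\mathcal R$. Orient pairs of lanes by the rule where it applies, and arbitrarily elsewhere. By Property 1, the hypothesis of Theorem 2 holds, and we obtain a chain $i_0,\dots,i_m$.

Let $k$ be an integer nearest to $Ry_0$. Request $i_j$ crosses the line $y=k$ within distance $1$ of the abscissa $x_0+j+\frac12$. It does so at nominal time $k\sqrt{1+b^2/R^2}$, which is within $\frac12$ of $k$. Choose an eastbound request $o\in\mathcal R$ on this line whose nominal time at the abscissa $x_0+\frac m2+\frac12$ is within $\frac12$ of $k$.

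Since $m/2-2>\Delta$, Property 2 gives $o\succ i_0$ and $i_m\succ o$. Hence, for some $j$,
$$o\succ i_j\succ i_{j+1}\succ o .$$
The points of $i_j$ and $i_{j+1}$ at height $Ry_0$ are less than $2$ apart. The point of $\gamma_o$ with their mean abscissa is less than $2$ from both. By Property 1 this triple is deadlocked, a contradiction. ∎

## 3 The role of the clock and of the headings

**Sketch of the section.** Without a clock, a short argument gives the optimal order of the delay. With a clock, no fixed finite set of headings can prove Theorem 1.

**Note to the reader.** Section 4 does not depend on this section.

A rule is *clock-free* if its decisions are unchanged when the same number is added to both offsets.

**Theorem 3 (Clock-free rules).** *If a clock-free rule has delay at most $\Delta$ and deadlocks no three requests, then $\Delta\ge(2-\sqrt2)\lfloor D/10\rfloor$. This holds even if only the headings north, east and north-east are allowed.*

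*Proof.* Let $n=\lfloor D/10\rfloor$. For integers of absolute value at most $2n$, consider the lines $N_i:x=i$, $E_j:y=j$ and $Z_k:x-y=k$. All their crossings lie in $\mathcal A$. For two of these lines $\ell,\ell'$, with different headings $u,u'$ and crossing point $p$, let
$$g(\ell,\ell')=\inf\{\tau:(\ell,0)\succ(\ell',\tau)\}.$$
By Property 2, $g(\ell,\ell')$ is within $\Delta$ of $\langle u-u',p\rangle$. Since the rule is clock-free and decides every pair, $g(\ell,\ell')+g(\ell',\ell)\le0$.

If $|i-j-k|\le1$, Property 1 applies to $N_i,E_j,Z_k$. For every ordering of these three lines it gives
$$g(\ell,\ell'')\le g(\ell,\ell')+g(\ell',\ell'').$$
Two applications give $g(\ell,\ell')+g(\ell',\ell)\ge0$. Thus $g$ is antisymmetric on the triple, and these inequalities are equalities. Therefore
$$h(i,j,k)=g(N_i,E_j)+g(E_j,Z_k)+g(Z_k,N_i)$$
vanishes whenever $|i-j-k|\le1$.

Take the mixed difference of $h$ over $\{i,i+1\}\times\{j,j+1\}$ at $k=i-j$. It shows that $g(N_i,E_j)$ is, on $[-n,n]^2$, a function of $i$ plus a function of $j$. The choices $i=j+k+1$ and $j=i-k$ do the same for the other two terms. So on $[-n,n]^3$, the function $h$ is a sum of three functions of one variable. Its vanishing for $|i-j-k|\le1$ forces each of them to be constant, and hence $h=0$ on this cube.

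On the other hand, the three quantities $\langle u-u',p\rangle$ add up to $(\sqrt2-2)(i-j-k)$. At $(i,j,k)=(n,-n,-n)$ we obtain $3n(2-\sqrt2)\le3\Delta$. ∎

The next construction superposes periodic stripe patterns of the kind used for two crossing flows in [10].

**Theorem 4 (Finitely many headings).** *Fix $k$ headings in the quadrant and an integer $m\ge2$. On requests with these headings, there is a rule of delay at most $6m\,8^{k^2}$ that deadlocks no set of at most $m$ requests, whatever the value of $D$.*

*Proof.* Give the pairs of distinct headings different periods $P=12m\,8^e$, with $0\le e<\binom k2$. For each pair, allow one heading the phases $[0,P/4]+P\mathbb Z$, and allow the other the phases $[P/2,3P/4]+P\mathbb Z$.

Every interval of length $2P$ contains an allowed interval of length $P/4$. Treating the periods in decreasing order, we can therefore postpone each request by at most $2P_{\max}$ so that all its phases are allowed. Fix such a postponement for each request. The rule gives priority to the smaller postponed phase. Ties, which occur only for equal headings, are broken by a fixed linear order.

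Given at most $m$ requests, postpone the $r$-th request of each heading by a further $3(r-1)$. Phases of different headings were at least $3m$ apart. Hence the phases of every pair now differ by at least $3$, in the order chosen by the rule. Property 3 concludes the proof. ∎

## 4 Long chains in locally acyclic priorities

**Sketch of the section.** Suppose the priorities in windows of width $w$ are close to linear orders. Lanes drift past each other while their priorities stay fixed, so a run of consecutive lanes in such an order can rarely leave a lateral hole. We call this *mixing*. When holes are rare, the order extends to a slightly wider window, which we call *gluing*. Each widening multiplies the error by a constant, so the total loss is polynomial in the final width.

Throughout, $K$ is a large power of two, fixed in Lemmas 5 and 6. The letter $C$ denotes absolute constants independent of $K$, and $C_K$ denotes constants depending only on $K$.

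### 4.1 Sectors, defect and roughness

Fix an integer $n\ge1$, put $\theta_k=K^{3(k-n)-1}$, and let
$$\mathcal B=\Big\{\sum_{k=1}^n d_k\theta_k:\ d_k\in\{0,\dots,K-1\}\Big\}\subset[0,1).$$
A *sector* $B$ of level $k\in\{0,\dots,n\}$ is obtained by fixing $d_{k+1},\dots,d_n$. Its $K^k$ slopes lie in $[\beta_B,\beta_B+K\theta_k)$, where $\beta_B=\min B$. For $k\ge1$, it has $K$ *children* $B_r$, with $\beta_{B_r}=\beta_B+r\theta_k$.

Let $W_B(p,w)$ be the set of lanes with slope in $B$ in the window of width $w$ at $p$. For $w\ge1$, it has at most $2wK^k$ elements. A linear order makes an *error* on a pair if it puts $i$ before $j$ although $j\succ i$.

**Definition 2 (Defect).** The defect $\varepsilon_B(p,w)$ is the least number of errors of a linear order on $W_B(p,w)$.

For each finite set of lanes, we fix one order with the fewest errors and call it the *best order*.

Given $w\ge1$, put $\gamma=w/K^3$. For non-negative $a,\hat a$, define
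$$f(a,\hat a)=\frac{(a-30\hat a)_+^2}{a}=\max_{0\le t\le1}\big(2t(a-30\hat a)-t^2a\big),$$
with $f=0$ when $a=0$. Let $q=(x,y)$ be a point and $I$ a set of lanes. Among the lanes of $I$ with slope in $B$, let $a$ count those whose abscissa at height $y$ lies in $[x-\gamma,x+2\gamma)$. Let $\hat a$ count those whose abscissa lies in the middle column $[x,x+\gamma)$. We write
$$f_{B,q}(I)=f(a,\hat a).$$
This number is large when $I$ has a hole at $q$.

The second formula for $f$ shows that $f$ is subadditive, and that adding or removing one lane changes $f_{B,q}$ by at most $60$. Moreover,
$$f\le a,\qquad a-30\hat a\le\sqrt{af},\qquad f\ge a/4\ \text{ when } a\ge60\hat a. \tag{1}$$

For a linear order $\pi$ and a set function $\phi$, let $N_h(\pi,\phi)$ be the largest number of disjoint intervals $I$ of $\pi$ with $\phi(I)\ge h$. Put
$$\Psi(\pi,\phi)=\sum_h h^2N_h(\pi,\phi).$$
All sums over $h$ run over the powers $2^j$, $j\in\mathbb Z$. Clearly $\Psi(\pi,\max(\phi,\phi'))\le\Psi(\pi,\phi)+\Psi(\pi,\phi')$.

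**Definition 3 (Roughness).** The *cell* of a sector $B$ of level $k$ at $p$ is
$$Q_B(p)=\Big\{p+(\xi+\beta_Bt,\,t):\ |\xi|\le\frac{\gamma}{16},\ |t|\le\frac{\gamma}{16K\theta_k}\Big\}.$$
Let $\phi_{B,p}=\max_{q\in Q_B(p)}f_{B,q}$. The roughness $\Psi_B(p,w)$ is $\Psi(\pi,\phi_{B,p})$, where $\pi$ is the best order of $W_B(p,w)$.

The function $\phi_{B,p}$ depends only on the lanes of $W_B(p,6\gamma)$. Since $\phi_{B,p}(I)\le|I|$, we have $\Psi_B(p,w)\le2|W_B(p,w)|^2$.

Finally, fix a largest width $w_*$ and put $L=w_*K^{3n}$. All widths $w$ below lie in $[1,w_*]$. Let $\langle\cdot\rangle$ denote the average over $p\in\mathbb R^2$ with density $e^{-|p|/L}/(2\pi L^2)$. Translating a non-negative function by at most $L$ changes its average by a factor of at most $e$. Taking also the mean over the sectors $B$ of level $k$, define
$$E_k(w)=\frac{\operatorname{mean}_B\langle\varepsilon_B(\cdot,w)\rangle}{(wK^k)^2},\qquad P_k(w)=\frac{\operatorname{mean}_B\langle\Psi_B(\cdot,w)\rangle}{(wK^k)^2}.$$
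The integrands are piecewise constant, and $E_k\le4$, $P_k\le8$.

### 4.2 Four tools

The following lemmas are proved in the appendix.

**Lemma 1 (Stability).** *Let $\phi$ be a maximum of functions $f_{B,q}$ that depends only on a finite set $V$ of lanes. Let $\pi,\pi'$ be orders on sets containing $V$, which make at most $\varepsilon$ and $\varepsilon'$ errors within $V$. Then*
$$\Psi(\pi',\phi)\le4\Psi(\pi,\phi)+C(\varepsilon+\varepsilon').$$

**Lemma 2 (Ruler).** *Let $\pi$ order a finite set containing $S$ and $T$. Suppose that every interval $I$ with $|I\cap S|>200|I\cap T|$ satisfies $\phi(I)\ge|I\cap S|/8$. Let $s(i)$ be the number of elements of $T$ before $i$, and let $s':S\to\mathbb R$ be arbitrary. The number of pairs $i,i'\in S$ with $i$ before $i'$ and $s'(i)\ge s'(i')$ is at most*
$$C\Big(\sum_{i\in S}|s(i)-s'(i)|+|S|+\Psi(\pi,\phi)\Big).$$

**Lemma 3 (Shearing).** *Let $(x,y)$ be uniform in $[-KH,KH]\times[-H,H]$. For finitely many $b_r\in[0,K]$, put $\xi_r=x-b_ry$. Let $v_r$ be step functions on $\mathbb R$ that together take at most $2^\ell$ real values, where $\ell\ge1$ is an integer. For $|t-t'|\le2$, let*
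$$\delta=\max_s\big|\#\{r:v_r(\xi_r+t)\le s\}-\#\{r:v_r(\xi_r+t')\le s\}\big|.$$
*Then*
$$\mathbb E\,\delta^2\le C\ell^2\sum_{r,r'}\min\Big(1,\frac1{H|b_r-b_{r'}|}\Big).$$

**Lemma 4 (Concentration).** *Fix $\Lambda\ge1$, and let $K$ be large enough in terms of $\Lambda$. Suppose that $K$ pairs of non-negative numbers $(a_r,\hat a_r)$ satisfy*
$$\sum_r\min(a_r,s)\le15\sum_r\min(\hat a_r,s)+15K^{3/4}s\qquad\text{for all }s\ge0. \tag{2}$$
*Put $f_r=f(a_r,\hat a_r)$. If $f(\sum a_r,\sum\hat a_r)\ge g>0$, then*
$$\sum_{r:\ f_r\ge\Lambda g/K}f_r\ \ge\ g/4. \tag{3}$$

### 4.3 Mixing

**Lemma 5 (Mixing).** *If $K$ is large enough, then for $1\le k\le n$,*
$$P_k(w)\le\tfrac14P_{k-1}(w)+C_K\big(E_k(w)+E_{k-1}(w)\big).$$

The idea is that a hole of a sector comes either from a few children or from many. In the first case, those children have much larger holes relative to their size. In the second case, holes of many children are aligned, which is rare because the children move relative to one another.

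*Proof.* Fix a sector $B$ of level $k$ and a point $p$. All intervals below refer to the best order $\pi$ of $W_B(p,w)$. We use constants $\Lambda$ (a power of two) and $\kappa>0$, which will be chosen before $K$.

Move $p$ to the origin, subtract $\beta_By$ from $x$, and use the units $\gamma$ horizontally and $\gamma/\theta_k$ vertically. In these coordinates:

- the window has width $K^3$, and the slopes of $B_r$ lie in $[r,r+K^{-2})$;
- a cell of $B$ is a translate of $\{|x|\le\frac1{16},\ |y|\le\frac1{16K}\}$;
- a cell of $B_r$ is a translate of $\{|x-ry|\le\frac1{16},\ |y|\le\frac{K^2}{16}\}$.

Let $u=(x_u,y_u)$ be uniform in $[-K^2,K^2]\times[-K,K]$, and put $\xi_r=x_u-ry_u$. For integers $|z|\le2K^2$, define the strip
$$\Sigma_{r,z}=\{|y|\le K+1,\ z-1\le x-ry\le z+2\}.$$
Each strip is covered by $25$ cells of $B_r$ centered at height $0$, and $Q_B(u)\subset\Sigma_{r,\lfloor\xi_r\rfloor}$. All lanes relevant to these cells belong to $W_B(p,w)$. Put
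$$\nu_{r,z}(h)=N_h\big(\pi,\max_{q\in\Sigma_{r,z}}f_{B_r,q}\big),\qquad \nu(h)=K^{-2}\sum_{r,z}\nu_{r,z}(h).$$
We shall prove that
$$\mathbb E\,\Psi(\pi,\phi_{B,u})\le\eta K\sum_hh^2\nu(h),\qquad \eta=C\big(\Lambda^{-1}+\Lambda^{5/2}\kappa^{1/2}\big). \tag{4}$$

*Step 1: a fixed set.* Fix $I\subset W_B(p,w)$. Let $M_r(z)$ count its lanes of $B_r$ whose abscissa at height $0$ lies in $[z/4,(z+1)/4)$, and put $z_r=\lfloor4\xi_r\rfloor$.

Consider $q\in Q_B(u)$ and a lane of $B_r$ with abscissa $c$ at height $0$. The signed horizontal distance from $q$ to this lane differs from $c-\xi_r$ by at most $\frac14$. Hence the counts that define $f_{B_r,q}(I)$ satisfy
$$a_r\le\sum_{j=-5}^{9}M_r(z_r+j),\qquad \hat a_r\ge M_r(z_r+2).$$

Call $u$ *good for* $I$ if, for each of these fifteen values of $j$ and every $s$, the numbers of indices $r$ with $M_r(z_r+j)>s$ and with $M_r(z_r+2)>s$ differ by at most $K^{3/4}$. The functions $M_r$ together take $O(K^4)$ values. By Lemma 3 with $H=K$ and Markov's inequality, $u$ fails to be good with probability $O(K^{-1/2}\log^2K)$. We take $K$ so large that this probability is at most $\kappa^2/128$.

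If $u$ is good for $I$, integration over the threshold gives (2) at every $q\in Q_B(u)$. By Lemma 4, the inequality $f_{B,q}(I)\ge g$ then implies (3), with $f_r=f_{B_r,q}(I)$.

*Step 2: cutting the intervals.* Step 1 does not apply directly to intervals chosen after $u$. Fix $h$ and put $g=h/4$. For each $u$, choose a largest family of disjoint intervals with $\phi_{B,u}\ge h$. Let $\bar N$ be its expected size.

Endpoints of intervals are *cuts*, that is, positions between consecutive lanes or at either end of $\pi$. Weight each cut by the expected number of endpoints there. The total weight is $2\bar N$. Scan the cuts in order, and *mark* a cut whenever the weight accumulated since the previous mark exceeds $\kappa$. There are at most $2\bar N/\kappa$ marks, and they do not depend on $u$. They divide $\pi$ into *blocks*.

Split each chosen interval at its first and last marks. This leaves a *middle piece* and at most two *end pieces*. An interval without a mark is a single end piece. Each non-empty end piece lies in one block and has an unmarked endpoint of the original interval. The expected number of such pieces in any block is therefore at most $\kappa$.

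Discard the intervals with more than $16/\kappa$ marks. A mark belongs to at most two intervals of the family, so at most $\bar N/4$ intervals are discarded. There remain at most $32\bar N/\kappa^2$ possible non-empty middle pieces, and their list does not depend on $u$. Discard also the intervals that have a non-empty middle piece for which $u$ is not good. By Step 1, their expected number is at most $\bar N/4$.

By subadditivity, each remaining interval has a piece $I$ and a point $q\in Q_B(u)$ with $f_{B,q}(I)\ge g$. Select one such pair. Call the piece *concentrated* if (3) holds, and *spread* otherwise. By Step 1, every spread piece is an end piece. Writing $N_{\rm c}$ and $N_{\rm s}$ for the expected numbers of the two kinds, we have
$$\bar N\le2(N_{\rm c}+N_{\rm s}).$$

*Step 3: concentrated pieces.* For each $u$, the selected pieces are disjoint. Also, $\Pr(\lfloor\xi_r\rfloor=z)\le K^{-2}$. Summing (3) over the concentrated pieces gives
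$$\frac g4N_{\rm c}\le\sum_{h'\ge\Lambda g/K}2h'\nu(h').$$
Multiply by $64g$ and sum over $h=4g$. The sum over $g\le Kh'/\Lambda$ is geometric, so
$$\sum_hh^2N_{\rm c}\le\frac{CK}{\Lambda}\sum_{h'}h'^2\nu(h').$$

*Step 4: spread pieces.* A spread piece satisfies $\sum_rf_r\ge g$. The terms of size at least $\Lambda g/K$ contribute less than $g/4$, and so do the terms smaller than $g/(4K)$. Hence at least $K/(2\Lambda)$ children have $f_r\ge g/(4K)$.

Fix a block, and let $c(u)$ be its number of spread pieces. By counting incidences, at least $K/(4\Lambda)$ children have $f_r\ge g/(4K)$ on at least $c(u)/(4\Lambda)$ of these pieces.

For each integer $t\ge1$, let $U_t$ be the event $c(u)/(4\Lambda)>t-1$. Then
$$\Pr(U_t)\le\kappa,\qquad \mathbb E\,c\le4\Lambda\sum_t\Pr(U_t).$$
Let $Z_{r,t}$ be the set of $z$ for which the block contains $t$ disjoint intervals, each having $f_{B_r,q}\ge g/(4K)$ at some $q\in\Sigma_{r,z}$. Put $\sigma_t=K^{-2}\sum_r|Z_{r,t}|$.

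On $U_t$, the condition $\lfloor\xi_r\rfloor\in Z_{r,t}$ holds for at least $K/(4\Lambda)$ indices. It therefore holds for both members of at least $K^2/(32\Lambda^2)$ ordered pairs $(r,r')$ with $|r-r'|\ge K/(16\Lambda)$. For such a pair, the joint density of $(\xi_r,\xi_{r'})$ is at most
$$\frac1{4K^3|r-r'|}\le\frac{4\Lambda}{K^4}.$$
Taking expectations gives $\Pr(U_t)\le128\Lambda^3\sigma_t^2/K^2$. Combining this with $\Pr(U_t)\le\kappa$, we get
$$\Pr(U_t)\le C\Lambda^{3/2}\kappa^{1/2}\sigma_t/K .$$
Sum over $t$ and over the blocks, which are disjoint. We obtain
$$N_{\rm s}\le C\Lambda^{5/2}\kappa^{1/2}K^{-1}\,\nu\big(h/(16K)\big).$$
Multiplying by $h^2$, summing over $h$ and adding Step 3 proves (4).

*Step 5: averaging.* Cover each strip by its $25$ cells. By Lemma 1, we may replace $\pi$ on both sides of (4) by the best orders of the windows centered at the cells concerned. Each replacement costs a factor $4$ and a multiple of two defects.

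The centers of these cells are translates of $p$ by vectors that do not depend on $p$ and have length at most $L$ in the original coordinates. For each child there are at most $125K^2$ of them. Averaging over $p$ gives
$$\langle\Psi_B\rangle\le C\eta K\sum_r\langle\Psi_{B_r}\rangle+C_K\Big(\langle\varepsilon_B\rangle+\sum_r\langle\varepsilon_{B_r}\rangle\Big).$$
After taking the mean over $B$ and dividing by $(wK^k)^2$, the first term becomes $C\eta P_{k-1}(w)$. Choose $\Lambda$ large and then $\kappa$ small, so that $C\eta\le\frac14$. Finally choose $K$ as required above. ∎

### 4.4 Gluing

**Lemma 6 (Gluing).** *If $K$ is large enough, then for $1\le k\le n$ and $w'=(1+K^{-3})w\le w_*$,*
$$E_k(w')\le\tfrac14E_{k-1}(w')+C_K\big(E_k(w)+E_{k-1}(w)+P_k(w)+P_{k-1}(w)+K^{-k}\big).$$

We rank the lanes of the wider window by their scores against its interior. The only pairs not seen by a window of width $w$ join the two extreme columns. For different children, these pairs are compared at another height, where they have come together.

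*Proof.* Fix $B$ and $p$. The window $W'=W_B(p,w')$ consists of $K^3+1$ columns of width $\gamma$. Let $S_1,T_1$ be its first and second columns, and $T_2,S_2$ its second last and last columns. Put
$$W_1=W'\setminus S_2,\qquad W_2=W'\setminus S_1,\qquad O=W_1\cap W_2 .$$
For $j=1,2$, the set $W_j$ is a window $W_B(p_j,w)$. Let $\pi_j$ be its best order. Let $q_j$ be the left endpoint of the column $T_j$. The three columns that define $f_{B,q_j}$ lie in $W_j$ and include $S_j$.

Let $\pi^*$ order $W'$ by increasing score $s'(i)=\#\{o\in O:o\succ i\}$, with arbitrary ties. We count its errors.

*Pairs within $W_1$ or $W_2$.* Apply Lemma 2 to $\pi_j$ with $S=W_j$, $T=O$ and $\phi=f_{B,q_j}$. If $|I\cap W_j|>200|I\cap O|$, then $|I\cap S_j|$ is at least $|I\cap W_j|/2$ and at least $60|I\cap T_j|$. The hypothesis of the lemma therefore follows from (1). Moreover, $\sum_{i\in W_j}|s(i)-s'(i)|\le2\varepsilon_B(p_j,w)$.

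The lemma bounds the number of pairs ordered differently by $\pi_j$ and $\pi^*$. Let $\varepsilon^*$ be the number of errors of $\pi^*$ within $W_1$ or $W_2$. Using Lemma 1 to pass to the best order at $q_j$, we obtain
$$\varepsilon^*\le C\Big(|W'|+\sum_{j=1,2}\big(\varepsilon_B(p_j,w)+\varepsilon_B(q_j,w)+\Psi_B(q_j,w)\big)\Big). \tag{5}$$

*Pairs in $S_1\times S_2$.* Take two children $F,G$ of $B$, possibly equal. Using superscripts to restrict the slopes, put
$$S=S_1^F\cup S_2^G,\qquad T=T_1^F\cup T_2^G .$$
We choose a window that contains $S\cup T$.

- If $F=G$, we take $W_F(p,w')$.
- If $F\ne G$, we change the height by $t=(w-\gamma)/(\beta_F-\beta_G)$, so that $|t|\le w/\theta_k$. At the new height, the two pairs of columns coincide up to a spread of $K\theta_{k-1}|t|\le w/K^2$. Hence $S\cup T\subset W_B(p',w)$, where $p'-p$ does not depend on $p$ and has length at most $L$.

Let $\pi'$ and $\varepsilon'$ be the best order and the defect of this window.

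Apply Lemma 2 to $\pi^*$, with these sets $S,T$ and with $\phi=\max(f_{F,q_1},f_{G,q_2})$. Its hypothesis follows from (1), applied to whichever of $I\cap S_1^F$ and $I\cap S_2^G$ is larger. This time, let $s'(i)$ count the elements of $T$ before $i$ in $\pi'$. Since $T\subset O$, every pair of $S\times T$ lies within $W_1$ or $W_2$.Ance $\sum_{i\in S}|s(i)-s'(i)|\le\varepsilon^*+\varepsilon'$.

Using Lemma 1 again, the number of errors of $\pi^*$ on $S_1^F\times S_2^G$ is at most
$$C\big(\varepsilon'+\varepsilon^*+|W'|+\varepsilon_F(q_1,w)+\varepsilon_G(q_2,w)+\Psi_F(q_1,w)+\Psi_G(q_2,w)\big). \tag{6}$$

Add (5) to the $K^2$ bounds (6), and average. The only defects at width $w'$ come from the cases $F=G$. They total $C\sum_F\varepsilon_F(p,w')$, which after normalization is $(C/K)E_{k-1}(w')$. For large $K$, this coefficient is at most $\frac14$. The other terms have the stated form. ∎

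We now fix $K$ so that Lemmas 5 and 6 both hold.

**Theorem 5 (Propagation of acyclicity).** *There is an absolute constant $A_1$ with the following property. Suppose $\succ$ is transitive on every window of width $1$ at a point $p$ with $|p|\le2nL$. Then, for every $w=(1+K^{-3})^j\le w_*$ with $j\in\mathbb N$,*
$$E_n(w)\le2\,w^{A_1}2^{-n}.$$

*Proof.* Put $U(w)=1+\max_{0\le k\le n}2^kE_k(w)$. The region $|p|>2nL$ has weight $(1+2n)e^{-2n}\le2^{-n}$. A window of width $1$ has exactly $K^k$ lanes in a sector of level $k$. Hence $E_k(1)\le2^{-n}$, and $U(1)\le2$.

Lemma 5 gives
$$2^kP_k(w)\le\tfrac12\,2^{k-1}P_{k-1}(w)+C_KU(w).$$
As $P_0\le8$, it follows that $2^kP_k(w)\le C_KU(w)$ for all $k$. In the same way, Lemma 6 and $E_0\le4$ give $U(w')\le C_KU(w)$. After $j$ widenings, $U(w)\le2C_K^{\,j}=2w^{A_1}$ for a suitable $A_1$. ∎

### 4.5 Construction of the chain

*Proof of Theorem 2.* Let $C_1$ be a large constant. Let $w=w_*$ be the least power of $1+K^{-3}$ that is at least $C_1m^{16}$. Put
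$$n=\lceil(A_1+3)\log_2w\rceil,\qquad R=\lceil2nL\rceil,\qquad J=|\mathcal B|=K^n .$$
Then $m,J\le R\le m^{A_0}$ for an absolute constant $A_0$.

The disc $|p|\le L$ has weight $1-2/e>\frac14$. By Theorem 5, it contains a point $p$ with
$$\varepsilon_{\mathcal B}(p,w)\le8w^{A_1+2}2^{-n}J^2\le8J^2/w. \tag{7}$$
Move $p$ to the origin, and let $\pi$ be the best order of this window.

Choose $(x_0,y_0)$ uniformly in the rectangle of Lemma 3, with $H=w/(4K)$. For $0\le j\le m$, let $V_j$ be the set of lanes whose abscissa at height $y_0$ lies in $[x_0+j,x_0+j+1)$. Each $V_j$ is contained in the window and has exactly one lane of each slope. Let $\delta_j$ be the maximum of $\big||I\cap V_j|-|I\cap V_{j+1}|\big|$ over the initial segments $I$ of $\pi$.

Apply Lemma 3, taking $v_b(\xi)$ to be the rank in $\pi$ of the lane of slope $b$ whose abscissa at height $0$ lies in $[\xi,\xi+1)$. Use the value $0$ outside the window. We may take $\ell=O(\log w)$.

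To estimate the sum in that lemma, choose $k$ with $K^k\le w^{1/4}<K^{k+1}$. A fraction $K^{-k}$ of the pairs of slopes agree in their $k$ leading digits. All other pairs differ by at least $K^{-3k}$. Therefore
$$\mathbb E\sum_{j<m}\delta_j^2\le C_K\,m\,J^2\,w^{-1/4}\log^2w .$$
For $C_1$ large, this is less than $(J/4m)^2$. Fix $(x_0,y_0)$ such that $\delta_j\le J/(4m)$ for all $j<m$.

Put $d=\lfloor J/(2m+1)\rfloor\ge J/(4m)$. Let $G_j$ consist of the lanes whose ranks within $V_j$ are $2jd+1,\dots,(2j+1)d$. Since $\delta_j\le d$, every lane of $G_j$ comes before every lane of $G_{j+1}$ in $\pi$.

Choose the lanes $i_j\in G_j$ independently and uniformly. By (7), the probability that $\pi$ makes an error on some pair $i_j,i_{j+1}$ is at most
$$\frac{8J^2}{wd^2}\le\frac{128m^2}{w}<1 .$$
Hence some choice satisfies $i_0\succ i_1\succ\dots\succ i_m$. In the original coordinates, $(x_0,y_0)$ has norm at most $L+w\le R$. ∎

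## 5 Conclusions and perspectives

In an open area with unrestricted headings, the agreement on a priority graph cannot be replaced by a pairwise convention at bounded cost. Among rules that never deadlock three robots, the least worst-case delay lies between $D^{1/A}-2$ and $D$. For clock-free rules it is of order $D$, so a queue is optimal up to a constant factor.

**From the theoretical point of view.** The exponent given by the proof is very small, and we have not determined its true value. In particular, we do not know whether a clock allows any deadlock-free rule to reach delay $o(D)$. Theorem 2 may be of separate interest, as a statement about locally consistent layerings of overlapping strips.

**From the application point of view.** Theorem 1 is an asymptotic worst-case result and gives no numerical bound for a street intersection. It does show what a design with bounded delay must change. One may restrict the headings and the number of robots, as in Theorem 4, or let decisions depend on third robots, as in Example 3. How much agreement is needed under sustained traffic remains open.

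## References

1. K. J. Arrow. *Social Choice and Individual Values*. Wiley, 1951.
2. K. X. Cai, T. Phan-Minh, S.-J. Chung and R. M. Murray. Rules of the road: safety and liveness guarantees for autonomous vehicles. arXiv:2011.14148.
3. X. Chen, M. Li, X. Lin, Y. Yin and F. He. Rhythmic control of automated traffic, Part I: concept and properties at isolated intersections. *Transportation Science* 55, 2021.
4. P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39, 1977.
5. K. Dresner and P. Stone. A multiagent approach to autonomous intersection management. *Journal of Artificial Intelligence Research* 31, 2008.
6. M. Erdmann and T. Lozano-Pérez. On multiple moving objects. *Algorithmica* 2, 1987.
7. J. Gregoire. *Priority-based coordination of mobile robots*. PhD thesis, MINES ParisTech, 2014. arXiv:1410.0879.
8. J. Gregoire, S. Bonnabel and A. de La Fortelle. Optimal cooperative motion planning for vehicles at intersections. arXiv:1310.7729.
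9. R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.
10. Z.-H. Mao, E. Feron and K. Bilimoria. Stability and performance of intersecting aircraft flows under decentralized conflict avoidance rules. *IEEE Transactions on Intelligent Transportation Systems* 2, 2001.
11. Symmetry need not be broken: cyclic precedence in decentralized multi-agent planning. arXiv:2612.38773, 2026.

## Appendix: proofs of the four tools

Lemma 1 uses the easy half of the Diaconis–Graham inequality [4]. Lemma 3 combines the dyadic device of Rademacher and Menshov with a second-moment argument familiar from projection theorems [9]. The proofs below are self-contained.

### A.1 Proof of Lemma 1

Restricting both orders to $V$ does not change $\Psi$. Let $\delta(j)$ be the size of the symmetric difference of their initial segments of length $j$. Extend $\delta$ by zero to all integers.

Consecutive values of $\delta$ differ by at most $2$. The sum $\sum_j\delta(j)$ is the total displacement of ranks between the two orders. It is at most twice the number of pairs they order differently, and hence at most $2(\varepsilon+\varepsilon')$.

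Consider disjoint intervals of $\pi'$ with $\phi\ge h$. Suppose $\delta\le h/240$ at both ends of one of them. The interval of $\pi$ with the same ranks then differs from it in at most $h/120$ lanes, and so has $\phi\ge h/2$. There are at most $N_{h/2}(\pi,\phi)$ intervals of this kind.

Each other interval has an endpoint $j$ with $\delta(j)>h/240$. Then $\delta>h/480$ at all integers of $[j,j+h/960]$, and there are at least $h/960$ such integers. The intervals have length at least $h$, so their left endpoints are at least $h$ apart, and so are their right endpoints. Thus
$$N_h(\pi',\phi)\le N_{h/2}(\pi,\phi)+\frac{1920}{h}\,\#\{j:\delta(j)>h/480\}.$$
Multiplying by $h^2$ and summing over $h$ gives $\Psi(\pi',\phi)\le4\Psi(\pi,\phi)+C\sum_j\delta(j)$. ∎

### A.2 Proof of Lemma 2

Put $d(i)=|s(i)-s'(i)|$. A pair counted by the lemma satisfies $|s(i)-s(i')|\le d(i)+d(i')$. Charge it to a member with the larger value of $d$. All partners charged to $i$ lie in the interval
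$$I_i=\{v:|s(v)-s(i)|\le2d(i)\},$$
which contains at most $4d(i)+1$ elements of $T$.

Call $i$ *exceptional* if $|I_i\cap S|>200|I_i\cap T|$. The other elements receive a total charge of at most $200\sum_{i\in S}(4d(i)+1)$.

Consider the exceptional elements with $h\le|I_i\cap S|<2h$. Their intervals satisfy $\phi\ge h/8$. A minimal subfamily of these intervals that covers all these elements splits into two families of disjoint intervals, by taking alternate members. So there are at most $4hN_{h/8}(\pi,\phi)$ such elements. Each receives a charge of at most $2h$. Summing over $h$ gives at most $512\,\Psi(\pi,\phi)$. ∎

### A.3 Proof of Lemma 3

Replace the values by their ranks in $\{1,\dots,2^\ell\}$. Let $G(v)$ be the indicator vector of the $\ell+1$ dyadic blocks containing $v$, and put
$$D_r=G(v_r(\xi_r+t))-G(v_r(\xi_r+t')).$$
Every initial segment is a disjoint union of at most $\ell+1$ dyadic blocks. By Cauchy–Schwarz,
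$$\delta^2\le(\ell+1)\Big\|\sum_rD_r\Big\|^2 .$$

We always have $|\langle D_r,D_{r'}\rangle|\le2(\ell+1)$. If $b_r\ne b_{r'}$, translate $(x,y)$ by
$$\omega=\frac{t-t'}{b_{r'}-b_r}\,(b_{r'},1).$$
This leaves $\xi_{r'}$ unchanged and adds $t-t'$ to $\xi_r$. Hence $\mathbb E\langle D_r,D_{r'}\rangle$ is the difference between two means of $\langle G(v_r(\xi_r+t')),D_{r'}\rangle$, taken over the translated rectangle and over the original one.

This function is bounded by $\ell+1$ in absolute value. The symmetric difference of the two rectangles has relative area at most $C/(H|b_r-b_{r'}|)$. Summing over $r,r'$ proves the lemma. ∎

### A.4 Proof of Lemma 4

Number the pairs so that $a_1\ge\dots\ge a_K$. Put
$$S_k=\sum_{r>k}a_r,\qquad Z_k=\sum_{r>k}(a_r-30\hat a_r),\qquad F=\sum_rf_r,$$
and let $k_0=\lceil K^{3/4}\rceil$ and $k_1=\lceil K^{7/8}\rceil$.

If $k\ge k_0$ and $Z_k>0$, then (2) at $s=a_k$ gives
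$$S_k\le30ka_k+15\sum_{r>k}\hat a_r\le30ka_k+S_k/2 .$$
Consequently $S_{k-1}=S_k+a_k\ge(1+\frac1{60k})S_k$.

Let $k$ be the first index in $[k_0,k_1]$ with $Z_k\le0$, or let $k=k_1$ if there is none. In the latter case, $S_k\le\lambda S_0$, where
$$\lambda=\prod_{j=k_0}^{k_1}\Big(1+\frac1{60j}\Big)^{-1}$$
tends to zero as $K\to\infty$. In both cases, (1) and Cauchy–Schwarz give
$$Z_0\le\Big(S_0\sum_{r\le k_1}f_r\Big)^{1/2}+(\lambda S_0F)^{1/2}.$$

Let $F^+$ be the left side of (3). Then
$$g\le\frac{Z_0^2}{S_0}\le2\sum_{r\le k_1}f_r+2\lambda F\le2\Big(\frac{k_1}K+\lambda\Big)\Lambda g+(2+2\lambda)F^+ .$$
For $K$ large, the right side is at most $g/4+3F^+$. Hence $F^+\ge g/4$. ∎
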